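# Loss-Driven Learning Rates Track Inefficiently in Noisy Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

On-line natural gradient learning is Fisher efficient for a fixed teacher, and a learning rate driven by the loss has been proposed for following a teacher that changes. We determine how far accuracy and tracking can be combined. The setting is a regular regression network with a fixed number $n$ of weights, confined to a ball, and Gaussian output noise of known variance. Let $1\le V\le T$. If the teacher changes at most $V$ times in $T$ steps, the minimax regret over all rules that compute the learning rate from losses is of order $V^{2/3}T^{1/3}$. If its path has length at most $V$, the order is $V^{4/7}T^{3/7}$. A simple rule, tuned to $T$ and $V$, attains these orders. For the linear perceptron with standard Gaussian inputs and $n\ge2$, the orders stay the same when the rule also sees the inner products of all gradients at most $n-1$ steps apart. At lag $n$ they fall to $O(V\log T)$ and $O(V^{2/3}T^{1/3}\log T)$.

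## 1 Introduction

Amari (1998) gave two prescriptions for the learning rate of the natural gradient method. For a fixed noisy teacher, $\eta_t=1/t$ yields Fisher efficiency. For a drifting or switching teacher, he recommended the rule

$$\eta_{t+1}=\eta_t\exp\{\alpha(\beta l_t-\eta_t)\},\tag{1.1}$$

where $l_t$ is the current loss. This extends an idea of Sompolinsky, Barkai and Seung (1995), and he analyzed it for a fixed noiseless teacher.

Can some better function of the losses give both efficiency and quick recovery under noise? We prove that it cannot, for regression networks with Gaussian noise that satisfy the regularity conditions of section 2. If such a rule has error $O(1/t)$ for a fixed teacher, then a jump of order $t^{-1/4}$ at time $t$ is likely to leave the learner on a plateau for a constant times $t$ steps. We also find the best possible compromise, and we identify how much gradient information removes the obstacle in the linear perceptron with Gaussian inputs. For fixed dimension $n$ and $1\le V\le T$, the minimax regrets are as follows.

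| Information used for $\eta_t$ | $V$ changes | Path length $V$ |
|---|---|---|
| Losses (regular network) | $\Theta(V^{2/3}T^{1/3})$ | $\Theta(V^{4/7}T^{3/7})$ |
| Losses and gradient inner products up to lag $n-1$ (linear perceptron, $n\ge2$) | $\Theta(V^{2/3}T^{1/3})$ | $\Theta(V^{4/7}T^{3/7})$ |
| The same, up to lag $n$ | $O(V\log T)$ | $O(V^{2/3}T^{1/3}\log T)$ |

The lower bounds allow unlimited memory, computation and randomization. The one in the second row covers the scalar forms of Kesten's rule (1958), Pflug's test (1983), hypergradient descent (Baydin et al., 2018) and the stochastic Polyak step (Loizou et al., 2021).

The two extremes are known for tracking a scalar mean. Baby and Wang (2019) showed that unrestricted forecasters attain $V^{2/3}T^{1/3}$ up to logarithms for path length $V$, while gradient descent with fixed restarts needs about $\sqrt T$ even for constant $V$. For $V$ changes, Gafni, Iyengar and Zeevi (2026) proved an unrestricted lower bound of order $V\log(T/V)$. Fahrbach et al. (2023) derived learning rate schedules from the sizes of the shifts. Besbes, Gur and Zeevi (2015) compared gradient feedback with loss feedback when the restriction applies to the whole learner. In our problem the weights receive the full gradient, and only the choice of its multiplier is restricted. The resulting exponents appear to be new.

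The closest antecedent of the lower bound is due to Pesme, Dieuleveut and Flammarion (2020). They showed that Pflug's average of successive inner products needs about $\eta^{-2}$ steps before its sign is informative, because its mean is of second order in the error. The same effect operates here. However, a calculation for one statistic does not bound all rules: the inner products up to lag $n$ also have second-order means, and yet together they reveal the error to first order.

Sections 2 and 3 define the model and the rules. Section 4 establishes the plateau, and section 5 derives the lower bounds from it. Section 6 gives the optimal loss-driven rule. The calculations for inner products are in sections 7 and 8.

## 2 Natural Gradient Learning of a Changing Teacher

Let $\Omega\subset\mathbb R^n$ be a closed ball and $\Omega'$ the concentric ball of half the radius. The teacher follows a deterministic path $\theta_1,\theta_2,\ldots$ in $\Omega'$ and emits

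$$y_t=f(x_t,\theta_t)+\xi_t .$$

The inputs $x_t$ are i.i.d., and the $\xi_t$ are independent $N(0,1)$ variables, independent of the inputs. The residual and the loss of the learner are $r_t=y_t-f(x_t,w_t)$ and $l_t=r_t^2/2$. Put

$$G(w)=E[\nabla f\,\nabla f^T],\qquad h(x,w)=G^{-1}(w)\nabla f(x,w),$$

so that the natural gradient of the loss is $g_t=-r_th(x_t,w_t)$. Learning starts at the center of $\Omega$ and proceeds by

$$w_{t+1}=\Pi(w_t-\eta_tg_t),\tag{2.1}$$

where $\Pi$ is the Euclidean projection onto $\Omega$. The generalization error and the regret are

$$e(w,\theta)=\tfrac12E\{f(x,w)-f(x,\theta)\}^2,\qquad R_T=\sum_{t=1}^TE\,e(w_t,\theta_t).$$

We call the network *regular* when $f$ is continuously differentiable in $w$ and there is $\kappa>0$ such that, for all $w,\theta\in\Omega$:

- **(A1)** $|\nabla f(x,w)|\le H(x)$, where $E\exp(\kappa H^2)<\infty$.
- **(A2)** $G(w)\succeq\kappa I$ and $e(w,\theta)\ge\kappa|w-\theta|^2$.
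- **(A3)** $(\theta-w)\cdot E[\{f(x,\theta)-f(x,w)\}h(x,w)]\ge\kappa|\theta-w|^2$.

The lower bounds do not use (A3). The letters $c$ and $C$ denote positive constants that depend only on the model, including $n$ and $\Omega$, and may change from line to line. By (A1), $e(w,\theta)\le C|w-\theta|^2$.

The *linear perceptron* is the model $f(x,w)=w\cdot x$ with $x\sim N(0,I)$. It has $G=I$ and is regular on every ball. A sigmoidal perceptron with one hidden layer and Gaussian inputs is regular on every sufficiently small ball about a point where $G$ is nonsingular. This follows from

$$f(x,\theta)-f(x,w)=\nabla f(x,w)\cdot(\theta-w)+O\big((1+|x|^2)|\theta-w|^2\big).$$

For $0\le p\le1$, let $\mathcal P_p(V)$ be the set of teacher paths with

$$\sum_{t<T}|\theta_{t+1}-\theta_t|^p\le V,$$

where $0^0=0$. Thus $p=0$ counts the changes and $p=1$ measures the length of the path.

## 3 Rules for the Learning Rate

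A rule chooses $\eta_t$ as a measurable real function of $t$, an independent random seed, and the observations listed below. It may be designed with knowledge of the model and of $T$, $V$ and $p$.

### A. Loss rules

A *loss rule* observes $l_1,\ldots,l_t$. Fixed schedules, the rule (1.1), and rules that lower or restart the rate according to the training curve are of this kind.

### B. Lag-$K$ rules

In the linear perceptron, a *lag-$K$ rule* observes the losses and all inner products

$$g_s\cdot g_{s'},\qquad s,s'\le t,\quad|s-s'|\le K.$$

Lag $0$ supplies the gradient norms, and lag $1$ adds the angles between successive gradients. The long gradient average of Murata et al. (1996) and the distance statistic of Pesme et al. (2020) involve unbounded lags, so our lower bounds do not apply to them.

We call a rule *short-sighted* if it is a loss rule, or if it is a lag-$K$ rule for the linear perceptron with $n\ge2$ and $K<n$.

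## 4 Accurate Learning Creates a Plateau

The next theorem says that a short-sighted rule which is accurate when the teacher stays put will hardly move when the teacher jumps slightly.

**Theorem 1.** Assume (A1) and (A2). For each $\varepsilon\in(0,1)$ there is $W_0$, depending only on $\varepsilon$ and the model, with the following property. Take a short-sighted rule, any teacher path up to a time $t_0\ge0$, an integer $W\ge W_0$, and $\theta,\theta'\in\Omega'$ at distance

$$\delta=\varepsilon^{1/8}W^{-1/4}.$$

Suppose that, when the teacher is $\theta$ after time $t_0$,

$$\sum_{t=t_0+1}^{t_0+3W}E\,e(w_t,\theta)\le\varepsilon.\tag{4.1}$$

If the teacher is instead $\theta'$ after time $t_0$, then with probability at least $1-C\varepsilon^{1/4}$ we have $|w_t-\theta|\le\delta/2$ for all $t_0<t\le t_0+W$.

We compare both teachers with a reference process whose residuals are pure noise. Relabel $t_0$ as $0$, and let $\mathcal F_0$ be generated by the seed and the earlier examples. Consider the unprojected process

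$$\bar w_1=w_1,\qquad \bar w_{t+1}=\bar w_t+\eta_tr_th(x_t,\Pi\bar w_t),$$

in which the rule is fed the losses and gradients of this process.

Let $\tau$ be a random time such that $\{t<\tau\}$ is determined before example $t$, and such that $\bar w_t$ is interior to $\Omega$ for $t<\tau$. Write $\mathbb P[\theta,\tau]$ for the law obtained from

$$r_t=\xi_t+1_{\{t<\tau\}}\{f(x_t,\theta)-f(x_t,\bar w_t)\}.$$

If the same $x_t$ and $\xi_t$ are used, the actual learner with teacher $\theta$ is at $\Pi\bar w_t$ for all $t\le\tau$. Let $\mathbb P_*$ be the reference law, in which $r_t=\xi_t$ throughout. Over $N$ examples, the chain rule for the Kullback–Leibler divergence gives

$$D\big[\mathbb P[\theta,\tau]:\mathbb P_*\big]=E\sum_{t\le N,\ t<\tau}e(\bar w_t,\theta).\tag{4.2}$$

The following lemma supplies a record $\mathcal O_t$ which reveals how far the learner has spread, but says little about the teacher. Put $b=\sqrt\varepsilon/W$. Take $W_0\ge n$ so large that $\delta\le1/4$ and $\delta$ is less than the radius of $\Omega'$.

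**Lemma 1.** After adding independent coin tosses to the history if necessary, there are increasing $\sigma$-fields $\mathcal O_t$, determined by the history through example $t$, and $\mathcal O_{t-1}$-measurable variables $S_t\ge0$ with the following properties.

(i) For $t\le3W$ and $u>0$,
$$E_*\big[|\bar w_t-\theta|^2\,\big|\,\mathcal O_{3W}\big]\ge cS_t,\qquad \mathbb P_*\big(|\bar w_t-\theta|>u\,\big|\,\mathcal O_{3W}\big)\le Ce^{-cu^2/S_t}.$$

(ii) For $2W\le N\le3W$,
$$\mathbb P_*\Big(\max_{t\le W}S_t>b\Big)\le C\,\mathbb P_*(S_N>cb).$$

(iii) Let $\tau$ be the first time at which $S_t>b$ or $|\bar w_t-\theta|>\delta/2$, and put $\mathbb P_1=\mathbb P[\theta',\tau]$. The divergence of $\mathbb P_1$ from $\mathbb P_*$, both restricted to $\mathcal O_W$, is at most $C(W\delta^4+Wb+\delta^2)$.

**Proof for loss rules.** Let $\mathcal O_t$ be generated by $\mathcal F_0$ and $l_1,\ldots,l_t$, and put

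$$S_t=|w_1-\theta|^2+\sum_{s<t}\eta_s^2r_s^2 .$$

Under $\mathbb P_*$, conditioning on the record fixes the numbers $\eta_s|r_s|$. The inputs and the signs $\sigma_s$ of the residuals remain independent, with their original laws. The increments $\eta_s|r_s|\sigma_sh(x_s,\Pi\bar w_s)$ are therefore martingale differences. Since $E|h|^2=\operatorname{tr}G^{-1}\ge c$, the first part of (i) follows.

Each coordinate $Z$ of $\sigma_sh$ is conditionally symmetric and bounded by $H(x_s)/\kappa$. Hence its conditional moment generating function satisfies $Ee^{\lambda Z}\le e^{C\lambda^2}$, and Chernoff's bound gives the second part of (i). Property (ii) holds because $S_t$ is nondecreasing.

Under $\mathbb P_1$, given the history and $x_t$, the residual is $N(\Delta,1)$ with $|\Delta|\le2\delta H(x_t)$. The density of $|r_t|$ relative to its reference law is $e^{-\Delta^2/2}\cosh(\Delta r)$. This density has second moment $\cosh(\Delta^2)$, so the divergence is at most

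$$\log\cosh(\Delta^2)\le\Delta^4/2.$$

The law of $|r_t|$ given $\mathcal O_{t-1}$ is a mixture of such laws. Convexity and the chain rule bound the total divergence by $CW\delta^4$, proving (iii). ∎

The proof for lag-$K$ rules is given in section 7.

**Proof of Theorem 1.** We first show that $S_t$ stays small under the reference law. By (4.1), there is $N\in(2W,3W]$ with $E\,e(w_N,\theta)\le\varepsilon/W$. Let $\nu$ be the first time at which $\bar w_t$ is not interior to $\Omega$, and put $\mathbb P_0=\mathbb P[\theta,\nu]$.

If $\nu\le N$, the actual learner visits $\partial\Omega$, where its error is at least $c$. So $\mathbb P_0(\nu\le N)\le C\varepsilon$. By (4.2) and Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_*$ are within $\sqrt\varepsilon$ in total variation over $3W$ examples. For any fixed $c>0$, Markov's inequality now gives

$$\mathbb P_*(|\bar w_N-\theta|^2>cb)\le\sqrt\varepsilon+C\varepsilon+\frac{C\varepsilon}{Wb}\le C\sqrt\varepsilon.\tag{4.3}$$

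By (i), the conditional fourth moment of $|\bar w_N-\theta|$ is at most $CS_N^2$. The Paley–Zygmund inequality shows that $|\bar w_N-\theta|^2\ge cS_N$ with conditional probability at least $c$. Together with (ii) and (4.3), this gives

$$\mathbb P_*\Big(\max_{t\le W}S_t>b\Big)\le C\sqrt\varepsilon .$$

This event belongs to $\mathcal O_W$. We have $W\delta^4=Wb=\sqrt\varepsilon$, and $\delta^2\le\sqrt\varepsilon$ when $W_0$ is large. Thus (iii) and Pinsker's inequality give

$$\mathbb P_1\Big(\max_{t\le W}S_t>b\Big)\le C\varepsilon^{1/4}.\tag{4.4}$$

It remains to exclude the event $F$ that, for some $t\le W$, both $S_t\le b$ and $|\bar w_t-\theta|>\delta/2$. By (i), $\mathbb P_*(F)\le CWe^{-c\delta^2/b}$. Since $\delta^2/b=\varepsilon^{-1/4}\sqrt W$, we may enlarge $W_0$ so that $\log(1/\mathbb P_*(F))\ge c\delta^2/b$ and $W\delta^2\ge1$.

By (4.2), the divergence of $\mathbb P_1$ from $\mathbb P_*$ on the full history of $W$ examples is at most $CW\delta^2$. Data processing applied to the indicator of $F$ yields

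$$\mathbb P_1(F)\le\frac{CW\delta^2+\log2}{\log(1/\mathbb P_*(F))}\le CWb=C\sqrt\varepsilon .$$

With (4.4), this shows $\mathbb P_1(\tau\le W)\le C\varepsilon^{1/4}$. On $\{\tau>W\}$, the actual learner with teacher $\theta'$ equals $\bar w_t$ for $t\le W$ and stays within $\delta/2$ of $\theta$. ∎

**Remark:** For loss rules, the proof uses $h$ only through $|h|\le CH$ and $E|h|^2\ge c$. The lower bounds therefore hold for the ordinary gradient too.

## 5 Lower Bounds on Tracking

Fix $\varepsilon$ so that the probability in Theorem 1 is at least $1/2$. Whenever (4.1) holds, a jump to $\theta'$ then costs at least

$$\tfrac12W\kappa(\delta/2)^2=c\sqrt W\tag{5.1}$$

in the next $W$ steps. Enlarge $W_0$ so that this exceeds $\varepsilon$.

**Theorem 2.** Assume (A1) and (A2). Suppose that a short-sighted rule has $E\,e(w_t,\theta)=O(1/t)$ for a fixed teacher $\theta$, as any Fisher efficient rule does. Then, for every large $t_0$, a single jump from $\theta$ of size $\Theta(t_0^{-1/4})$ at time $t_0$ causes regret at least a constant times $\sqrt{t_0}$ within $O(t_0)$ steps. If we only assume $R_T=O(\log T)$ for the teacher $\theta$, the same holds for infinitely many $t_0$. The constants depend on those in the hypothesis.

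**Proof.** If the error is at most $A/t$, then (4.1) holds with $W=\lfloor\varepsilon t_0/(3A)\rfloor$, and (5.1) applies.

In the second case, infinitely many intervals $(2^j,2^{j+1}]$ carry regret at most some constant $A$. Cut such an interval into $\lceil A/\varepsilon\rceil$ blocks of equal length $3W$, discarding a bounded remainder. One of these blocks satisfies (4.1), and $W$ is of order $2^j$. ∎

A rule can shorten the plateau by accepting more error while the teacher is fixed. The next theorem bounds every such compromise.

**Theorem 3.** Assume (A1) and (A2). Let $0\le p\le1$ and $1\le V\le T$, with $T$ larger than a constant of the model. For every short-sighted rule there is a path in $\mathcal P_p(V)$ on which

$$R_T\ge c\,T\,(V/T)^{4/(6+p)}.\tag{5.2}$$

**Proof.** Put $W=\max\{W_0,\lceil(T/V)^{4/(6+p)}\rceil\}$, which is at most $T/3$ for large $T$. Choose two points of $\Omega'$ at distance $\delta=\varepsilon^{1/8}W^{-1/4}$. The budget permits $m=\lfloor V\delta^{-p}\rfloor\ge cVW^{p/4}$ switches between them.

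Start at either point and construct the path in blocks of length $3W$. If keeping the present teacher would give regret at most $\varepsilon$ in the next block, and a switch remains, switch at the start of that block. Otherwise keep the teacher. These decisions depend only on expectations, so the path is deterministic. Later decisions do not affect the regret in earlier blocks.

If all $m$ switches are used, (5.1) gives $R_T\ge cVW^{(2+p)/4}$. If not, every complete block costs at least $\varepsilon$, so $R_T\ge cT/W$. By the choice of $W$, both bounds imply (5.2). ∎

## 6 An Optimal Adaptive Learning Rate

Let $Q\in[1,\infty]$, and let $[\,\cdot\,]_1^Q$ denote truncation to $[1,Q]$. We propose the loss rule

$$\eta_t=q_t^{-2},\qquad q_1=1,\qquad q_{t+1}=\Big[q_t+\frac\beta{q_t}-\beta^2\Big(l_t-\frac12\Big)\Big]_1^Q.\tag{6.1}$$

The variable $q_t$ accumulates the excess loss in the manner of Page's (1954) cumulative sum. For small $\eta_t$, and apart from truncation, the increment of $\log\eta_t$ is approximately $2\beta^2\sqrt{\eta_t}\,(l_t-\frac12)-2\beta\eta_t$. This is (1.1) with the loss centered and multiplied by $\sqrt{\eta_t}$.

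**Theorem 4.** For a regular network there is $\beta>0$ such that, for all $Q$, all $T\ge2$ and every teacher path, the rule (6.1) satisfies

$$R_T\le C\Big(\log T+\frac T{Q^2}+\sum_{t<T:\ \theta_{t+1}\ne\theta_t}\min\big\{Q,\ \sqrt t,\ Q^{3/2}|\theta_{t+1}-\theta_t|\big\}\Big).\tag{6.2}$$

In particular, for $0\le p\le1$ and $1\le V\le T$, the choice $Q=(T/V)^{2/(6+p)}$ gives $R_T\le CT(V/T)^{4/(6+p)}$ on $\mathcal P_p(V)$.

Thus Theorem 3 is sharp. With $Q=\infty$, the regret is $O(\log T)$ for a fixed teacher and $O(\log T+\sqrt{t_0})$ with one change at $t_0$. The order $\sqrt{t_0}$ in Theorem 2 is therefore sharp among rules of logarithmic regret.

**Proof.** Condition on the history before example $t$ and drop the index. Put $d=|w_t-\theta_t|^2$, $d'=|w_{t+1}-\theta_t|^2$ and $q'=q_{t+1}$. Until $\beta\le1$ is fixed below, constants do not depend on it. By (A1), every moment of $r$ and $h$ is bounded uniformly on $\Omega$. We write $\|\cdot\|_j$ for the conditional $L^j$ norm.

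The increment $X=\beta/q-\beta^2(l-\frac12)$ satisfies

$$EX=\beta/q-\beta^2e,\qquad\|X\|_4\le C\beta,\qquad|q'-q|\le|X|.$$

Truncation at $Q$ only lowers $q'$. Truncation at $1$ raises its mean by at most

$$E(1-q-X)_+\le\min\{E|X|,\ EX^2/(q-1)\}\le C\beta/q.$$

Hence, with $Y=q'^2-q^2$,

$$E(q'-q)\le C\beta/q-\beta^2e,\qquad EY\le C\beta,\qquad\|Y\|_2\le C\beta q.\tag{6.3}$$

Let $\tilde d\ge d'$ be the squared distance before projection. By (A3),

$$E\tilde d\le d-2\kappa d/q^2+C/q^4,\qquad\|\tilde d-d\|_2\le C(\sqrt d/q^2+1/q^4).$$

Write $\tilde dq'^2=\tilde dq^2+dY+(\tilde d-d)Y$. Using (6.3), the Cauchy–Schwarz inequality and $\sqrt d/q\le d+q^{-2}$, we obtain for small $\beta$

$$E[d'q'^2]\le dq^2-\kappa d+C_1/q^2,\tag{6.4}$$

with a constant $C_1$ independent of $\beta$.

Put $B=2/\beta^2$. When $dq^2>Bq$, we have $B/q<d$, so (6.3) and (A2) give, for small $\beta$,

$$E[Bq']\le Bq+C\beta d-2\kappa d\le Bq-\kappa d.\tag{6.5}$$

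Apply (6.4) or (6.5) according to which term attains $\min\{dq^2,Bq\}$. In both cases, the expected increase of this minimum is at most $-\kappa d+C_1/q^2$.

To cancel $C_1/q^2$, let $k(q)=-\log q+q^2/(2Q^2)$ on $[1,Q]$, and extend it beyond the endpoints by its tangent lines. Then $-1\le k'\le0$, the function is constant beyond $Q$, and $0\le k''(q)\le2/q^2$ on $[1,Q]$. In particular $k(q')\le k(q+X)$.

The remainder $k(q+X)-k(q)-k'(q)X$ is at most $4X^2/q^2$ if $|X|\le q/2$. Otherwise it is at most $|X|\le4|X|^3/q^2$. Its mean is therefore at most $C\beta^2/q^2$. Also,

$$k'(q)EX\le-\beta/q^2+\beta/Q^2+C\beta^2d.$$

For small $\beta$, it follows that

$$Ek(q')-k(q)\le-\frac\beta{2q^2}+\frac\beta{Q^2}+C\beta^2d .$$

We can now fix $\beta$ so small that the potential

$$\Phi(d,q)=\min\{dq^2,Bq\}+\frac{2C_1}\beta k(q)$$

satisfies

$$E\Phi(d',q')-\Phi(d,q)\le-\frac\kappa2d+\frac{2C_1}{Q^2}.\tag{6.6}$$

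It remains to account for the motion of the teacher. As a function of $\theta$, the quantity $\min\{|w-\theta|^2q^2,Bq\}$ lies in $[0,Bq]$ and has Lipschitz constant $2\sqrt B\,q^{3/2}$. By (6.3), $Eq_t^2\le Ct$. Replacing $\theta_t$ by $\theta_{t+1}$ therefore raises $E\Phi$ by at most $C$ times the corresponding summand of (6.2).

The initial potential is at most $C$. The final expected potential is at least $-CE\log q_{T+1}\ge-C\log T$. Summing (6.6) and using $e\le Cd$ proves (6.2).

Finally, $\min\{Q,Q^{3/2}s\}\le Q^{1+p/2}s^p$. For the stated $Q$, both $T/Q^2$ and $VQ^{1+p/2}$ equal $T(V/T)^{4/(6+p)}$. This is at least $T^{1/3}$ and absorbs $\log T$. ∎

## 7 Inner Products at Lags below the Dimension

We now prove Lemma 1 for the linear perceptron with $n\ge2$. It suffices to treat $K=n-1$. The latest $K$ inputs span a hyperplane, and reflecting all later inputs in it preserves every inner product of lag at most $K$. This ambiguity is familiar in distance geometry (Hendrickson, 1992). We reflect at random after each example, and show that the reflections erase directional information at a geometric rate.

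### A. The record

If fewer than $K$ inputs precede time $1$, add independent Gaussian dummy inputs to $\mathcal F_0$. Let $\sigma_t$ be an independent fair sign drawn after example $t$. Put $x'_s=x_s$ for $s\le0$ and $M_1=I$. For $t\ge1$ define

$$x'_t=M_tx_t,\qquad U_t=J_t+\sigma_t(I-J_t),\qquad M_{t+1}=U_tM_t,$$

where $J_t$ is the orthogonal projection onto the span of $x'_{t-K+1},\ldots,x'_t$. Let $\mathcal O_t$ be generated by $\mathcal F_0$ and the pairs $(x'_s,r_s)$, $s\le t$.

The matrix $U_t$ is orthogonal and fixes the range of $J_t$. By induction, $M_tx_s=x'_s$ for $t-K\le s\le t$, and hence $x_t\cdot x_s=x'_t\cdot x'_s$ for these $s$. So the record determines everything the rule observes, and $a_t=\eta_tr_t$ is $\mathcal O_t$-measurable.

Since $M_t$ is determined before example $t$, the vector $x'_t$ is $N(0,I)$ and independent of the preceding history, under each of our laws. Consequently

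$$L_t=\operatorname{span}(x'_t,\ldots,x'_{t+K-1})$$

is a uniformly distributed hyperplane, independent of $\mathcal O_{t-1}$. Under $\mathbb P_*$, the pairs $(x'_t,r_t)$ are i.i.d. standard normal even when $\mathcal F_0$ and all the signs are given. Under that law, the signs are thus independent of the record.

### B. Proof of (i) and (ii)

The vector $z_t=M_t(\bar w_t-\theta)$ obeys $z_{t+1}=U_tz_t+a_tx'_t$. Define $m_1=z_1$ and

$$m_{t+1}=J_tm_t+a_tx'_t,\qquad\lambda_t=(I-J_t)m_t,\qquad S_t=|m_t|^2+\sum_{s<t}|\lambda_s|^2 .$$

Both $m_t$ and $S_t$ are $\mathcal O_{t-1}$-measurable. From $z_{t+1}-m_{t+1}=U_t(z_t-m_t)+\sigma_t\lambda_t$, we get

$$z_t=m_t+\sum_{s<t}\sigma_sU_{t-1}\cdots U_{s+1}\lambda_s .$$

Condition on the record under $\mathbb P_*$, and read this sum in decreasing order of $s$. Its terms are martingale differences with fixed lengths $|\lambda_s|$. Therefore $E_*[|z_t|^2\mid\mathcal O_{3W}]=S_t$, and Azuma's inequality in each coordinate gives the tail bound. Since $|z_t|=|\bar w_t-\theta|$, this proves (i).

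If $\max_{t\le W}S_t>b$, then either $S_N>b/2$, or $|m_t|^2>b/2$ for some $t\le W$. In the latter case take the first such $t$. We have $m_{t+K}\in L_t$ and $m_{s+1}=m_s-\lambda_s+a_sx'_s$. Hence $m_t-\sum_{s=t}^{t+K-1}\lambda_s$ lies in $L_t$. As $t+K\le N$,

$$\operatorname{dist}(m_t,L_t)^2\le K\sum_{s=t}^{t+K-1}|\lambda_s|^2\le KS_N .$$

Given $\mathcal O_{t-1}$, this distance is at least $|m_t|/2$ with probability at least $c$. In that event $S_N>b/(8K)$. This proves (ii).

### C. Proof of (iii)

All expectations are now under $\mathbb P_1$. Put

$$v_t=1_{\{t<\tau\}}M_t(\theta'-\bar w_t),\qquad\mu_t=E[v_t\mid\mathcal O_{t-1}].$$

Then $|v_t|\le2\delta$ and $r_t=v_t\cdot x'_t+\xi_t$. Given the history, with $v_t=v$, the density of $(x'_t,r_t)$ relative to the standard normal law is

$$p_v(x,r)=\exp\{r\,v\cdot x-(v\cdot x)^2/2\}.$$

A Gaussian integration shows that $p_v-1-r\,v\cdot x$ has squared $L^2$ norm

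$$(1-2|v|^2)^{-1/2}-1-|v|^2\le C|v|^4 .$$

Average over $v_t$ given $\mathcal O_{t-1}$, and bound the divergence by the chi-square divergence. The chain rule then bounds the divergence on $\mathcal O_W$ by

$$2\sum_{t\le W}E|\mu_t|^2+CW\delta^4.\tag{7.1}$$

We derive a recursion for $\mu_t$. Let $\omega_t=E[v_t\mid\mathcal O_t]-\mu_t$. The conditional mutual information between $v_t$ and $(x'_t,r_t)$, given $\mathcal O_{t-1}$, is at most the mean divergence from the standard normal law, which is $E|v_t|^2/2\le2\delta^2$. Since $|v_t|\le2\delta$, Pinsker's inequality for the two conditional laws of $v_t$ gives

$$E|\omega_t|^2\le C\delta^4 .$$

Next let $\zeta_t=v_{t+1}-U_tv_t$. If $t+1<\tau$, then $\zeta_t=-a_tx'_t=J_tm_t-m_{t+1}$, which has length at most $2\sqrt b$. If $t+1=\tau$, its length is at most $2\delta$. Afterwards it is zero. Since $\sigma_t$ is independent of $(\mathcal O_t,v_t)$,

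$$\mu_{t+1}=J_t\mu_t+\rho_t,\qquad\rho_t=J_t\omega_t+E[\zeta_t\mid\mathcal O_t],$$

and

$$\sum_{t\le W}E|\rho_t|^2\le C(W\delta^4+Wb+\delta^2).\tag{7.2}$$

Finally, $K$ successive projections contract in mean square. The vector $\tilde\mu=J_{t+K-1}\cdots J_t\mu_t$ lies in $L_t$. The squared lengths of the $K$ components removed by the projections add up to $|\mu_t|^2-|\tilde\mu|^2$. Hence

$$\operatorname{dist}(\mu_t,L_t)^2\le|\mu_t-\tilde\mu|^2\le K(|\mu_t|^2-|\tilde\mu|^2).$$

The left side has conditional mean $|\mu_t|^2/n$ given $\mathcal O_{t-1}$. It follows that, in $L^2(\mathbb P_1)$,

$$\|\mu_{t+K}\|\le\Big(1-\frac1{nK}\Big)^{1/2}\|\mu_t\|+\sum_{s=t}^{t+K-1}\|\rho_s\| .$$

Take the $\ell^2$ norm over $1\le t\le W-K$, and use $|\mu_t|\le2\delta$ for the first $K$ indices. This gives

$$\sum_{t\le W}E|\mu_t|^2\le C\Big(\delta^2+\sum_{t\le W}E|\rho_t|^2\Big).$$

Together with (7.1) and (7.2), this proves (iii) and completes the proof of Lemma 1. ∎

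## 8 Inner Products at Lag Equal to the Dimension

One more inner product removes the reflection. The rule can then reconstruct the data and use its learning rate to steer the weights toward any estimator.

**Theorem 5.** In the linear perceptron, let $0\le p\le1$, $T\ge2$ and $1\le V\le T$. There is a lag-$n$ rule with $\eta_t\ge0$ such that, on $\mathcal P_p(V)$,

$$R_T\le C\,T\,(V/T)^{2/(2+p)}\log T .$$

**Proof.** Put the origin at the center of $\Omega$. Use $\eta_t=0$ for $t\le n$, at cost $O(1)$, and condition on these first examples. Work in the orthonormal frame obtained from $g_1,\ldots,g_n$ by the Gram–Schmidt process.

Any $n$ successive gradients are almost surely a basis. So the observed inner products determine the coordinates of each new $g_t$, and (2.1) determines those of $w_t$. From $g_t=-r_tx_t$ and $l_t=r_t^2/2$, the rule recovers $(x_t,y_t)$ up to a common sign. The computations below do not depend on that sign.

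We first construct an estimator $\hat w_t$ from the examples before $t$. We use the mixture argument of Yang and Barron (1999), with the switching prior of Herbster and Warmuth (1998). Let $\Gamma$ be a $T^{-1/2}$-net of $\Omega'$ with at most $CT^{n/2}$ points. Under the prior, the teacher starts uniformly in $\Gamma$ and is redrawn uniformly with probability $1/T$ at each step.

Put $\gamma=(V/T)^{1/(2+p)}\in[T^{-1/2},1]$. Cut the true path whenever it is more than $\gamma$ away from its value at the previous cut. Since $p\le1$, each cut uses at least $\gamma^p$ of the budget. Thus some path in $\Gamma$ stays within $2\gamma$ of the true path and has at most $V\gamma^{-p}=T\gamma^2$ changes. Its prior probability is at least $\exp(-CT\gamma^2\log T)$.

Bounding the mixture below by this component shows that the divergence of the true data law from the mixture is at most $CT\gamma^2\log T$. By the chain rule, the same bound holds for the sum of the expected divergences from the predictive densities. It therefore holds for the sum of their expected squared Hellinger distances.

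Let $\hat w_t\in\Gamma$ be the parameter whose density is closest in Hellinger distance to the predictive density at time $t$. The Hellinger affinity of parameters $w$ and $\theta$ is $(1+|w-\theta|^2/4)^{-1/2}$, so Hellinger and Euclidean distances are comparable on $\Omega$. The triangle inequality gives

$$\sum_{n<t\le T}E|\hat w_t-\theta_t|^2\le CT\gamma^2\log T.\tag{8.1}$$

Now choose

$$\eta_t=\max\Big\{0,\ \frac{x_t\cdot(\hat w_t-w_t)}{r_t|x_t|^2}\Big\}.$$

When this is positive, the update is a Kaczmarz step (see Strohmer and Vershynin, 2009): it replaces the component of $w_t$ along $x_t$ by that of $\hat w_t$. Let $A$ and $\hat A$ be the squared components along $x_t$ of $w_t-\theta_t$ and $\hat w_t-\theta_t$. Before projection, the step changes $|w_t-\theta_t|^2$ by $\hat A-A$.

If $\hat A<A$, then $x_t\cdot(\hat w_t-w_t)$ has the sign of $x_t\cdot(\theta_t-w_t)$, which is the conditional mean of $r_t$. The step is then taken with probability at least $1/2$. Whether or not $\hat A<A$, the expected change given $x_t$ and the past is thus at most $\hat A-A/2$. Averaging over $x_t$ gives

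$$E|w_{t+1}-\theta_t|^2\le\Big(1-\frac1{2n}\Big)E|w_t-\theta_t|^2+\frac1nE|\hat w_t-\theta_t|^2 .$$

Replacing $\theta_t$ by $\theta_{t+1}$ on the left adds at most $C|\theta_{t+1}-\theta_t|^p$. Summing over $t$, and using (8.1) and $1\le V\le T\gamma^2$, proves the theorem. ∎

**Remark:** This rule serves to locate the threshold. Its learning rates are unbounded, and it is not proposed as a practical algorithm.

## Conclusions

In regular regression networks with Gaussian noise, no learning rate computed from losses can combine Fisher efficiency with quick recovery from every jump. The minimax regret of such rules on $\mathcal P_p(V)$ is of order $T(V/T)^{4/(6+p)}$. It is attained by a centered and rescaled form of Amari's adaptive rule with a tuned floor. In the linear perceptron with Gaussian inputs and $n\ge2$, gradient inner products improve the exponent exactly when their lag reaches $n$.

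The dependence of the constants on $n$, the effect of an unknown noise variance, and the lag threshold for nonlinear networks remain open.
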